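# Chattering in H^∞ Optimization with Matrix Valued Performance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helton, Merino and Walker proved that a nondegenerate optimum of an H^∞ problem with n × n matrix valued performance has an integrable dual function. We ask whether, for real analytic and strictly plurisubharmonic performance, this can be improved to piecewise analyticity of the optimum and its dual. The answer is yes for n ≤ 2 and no for every n ≥ 3. We construct strongly convex problems, quadratic in the design variables and rational in frequency, whose unique optimum is nondegenerate and switches at infinitely many frequencies. This occurs with a 3 × 3 performance, and also with four competing scalar constraints. In the other direction, for every nondegenerate optimum of a real analytic, strictly plurisubharmonic problem, the switching set is countable and its (n − 1)-st derived set is empty.

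## 0 Introduction

In a worst case frequency domain design, the specifications that limit performance vary with frequency. The optimality conditions of Helton, Merino and Walker [HMW, Theorem 2] record this in a matrix valued dual function Ψ, which under a rank hypothesis on the gradient belongs to L¹. Their experiments show that finer properties of Ψ matter. In Cases III and IV of their Table 1, entries of Ψ switch off on parts of the circle, and Newton's method loses its quadratic convergence.

The best one could hope for with analytic data is that the circle splits into finitely many arcs, on each of which the active constraints are fixed and the optimum is analytic. This article determines the matrix sizes for which that is true.

Part I shows that it is false for n ≥ 3, even with rational data, strong convexity and the rank hypothesis. The switching frequencies can accumulate at any prescribed geometric rate. This is a frequency domain counterpart of Fuller's chattering in optimal control [F]. Part II shows that it is true for n ≤ 2, and bounds the order of accumulation for all n.

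For competing constraints, Helton and Vityaev [HV] give conditions under which two performances are both flat at the optimum, and Dym, Helton and Merino [DHM] analyze the linearized optimality equations. Megretski [M] constructs structured H^∞ problems with rational data whose optimum is not rational. Our optimum has infinitely many singular points on the circle. Hence it is not algebraic, and it does not satisfy a linear differential equation with rational coefficients. We know of no earlier example of infinite switching at the unique optimum of a convex H^∞ problem with analytic data.

Several classical ideas enter. The example starts from oscillating singularities of the kind found at interface cracks in elasticity [W]. The positive result uses reflection of the primal-dual pair, as in the theory of stationary discs [Lem], [T]. It also adapts the method of proving finiteness of a planar contact set by means of a holomorphic quadratic expression [Lew], [K], [AN]. In those problems the expression is real on the boundary. Here it only takes values in a sector.

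The results are stated in §1. In §2 we turn solutions of a model equation into H^∞ optima, and in §3 we find a chattering solution of that equation. The positive result is proved in §4, using two lemmas from the Appendix.

# Part I. Optima Which Chatter

## 1 Recollections about H^∞ Optimization

### 1.1 Basic Set Up

Let D be the unit disk, with variable ζ, and write ζ = e^{iθ} on ∂D. Let $\mathcal A_N$ be the $\mathbb C^N$ valued disk algebra. The conjugation operator $\mathcal H$ is the Fourier multiplier $-i\,\mathrm{sgn}$. Thus $h+i\mathcal Hh$ is analytic for real $h$. The operator $\mathcal H$ has norm 1 on L² and exchanges even and odd functions. The letters $c,C$ denote positive constants.

Let $\mathcal S$ be the real vector space of n × n Hermitian matrices with a fixed block diagonal structure. A single block gives a full matrix performance, and n blocks give n competing scalar constraints. Put $X\cdot Y=\operatorname{tr}XY$, and extend this product bilinearly to the complexification $\mathcal S_{\mathbb C}$. On this space, bars, real parts and transposes refer to coordinates in an orthonormal basis of $\mathcal S$.

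Write $X=X_+-X_-$ for the decomposition of a Hermitian matrix into positive and negative parts. The map $X\mapsto X_+$ is the projection onto a closed convex cone, so it is 1-Lipschitz.

As in [HMW], a *performance function* is a smooth map $\Gamma:\partial D\times\mathbb C^N\to\mathcal S$ with $\Gamma\ge0$ and $\Gamma(\bar\zeta,\bar z)=\Gamma(\zeta,z)$, which is strictly plurisubharmonic. By the last condition we mean that $\sum\Gamma_{z_j\bar z_k}h_j\bar h_k$ is positive definite for $h\neq0$. It holds if Γ is *strongly convex*, that is, if $\Gamma-c|z|^2I$ is convex in $z$ for the matrix order. The problem is

$$\textbf{(OPT)}\qquad \gamma=\inf_{f\in\mathcal A_N}\ \sup_\theta\|\Gamma(e^{i\theta},f(e^{i\theta}))\|.$$

In [HMW], $f$ has real Fourier coefficients. Our examples have this symmetry and are optimal even among functions without it. Part II does not use symmetry.

### 1.2 The Switching Set

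Given $f\in\mathcal A_N$ and γ, define the slack $S$ and the Jacobian $T(\theta):\mathbb C^N\to\mathcal S_{\mathbb C}$ by

$$S=\gamma I-\Gamma(\cdot,f),\qquad Th=\sum_j\Gamma_{z_j}(\cdot,f)h_j .$$

A *dual function* is a nonzero $\Psi\in L^1(\partial D,\mathcal S)$ such that

$$S\ge0,\qquad \Psi\ge0,\qquad S\Psi=0,\qquad \varphi:=T^t\Psi\in\zeta H^1_N. \tag{1}$$

Up to transposing and normalizing Ψ, these are the conditions PDEQ⁺H^∞ of [HMW]. We call $f$ *nondegenerate* if

$$\textbf{(ND)}\qquad T(\theta)\text{ maps onto }\mathcal S_{\mathbb C}\text{ for every }\theta .$$

For a single block this is hypothesis (47) of [HMW], under which their Theorem 2 supplies a dual function at each local solution. For competing scalar constraints it says that the complex gradients are linearly independent.

In all cases considered below, $\hat\Psi=\Psi/\operatorname{tr}\Psi$ extends continuously to ∂D.

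**Definition 1.1** *The* switching set *Σ is the closed set of points of ∂D near which the pair $(\operatorname{rank}S,\operatorname{rank}\hat\Psi)$ is not constant. We put $\Sigma^{(0)}=\Sigma$ and let $\Sigma^{(j+1)}$ be the set of accumulation points of $\Sigma^{(j)}$.*

### 1.3 Main Results

**Theorem 1** *Let n ≥ 3, and let $\mathcal S$ have any block structure other than three 1 × 1 blocks. Let $N=\dim\mathcal S$ and $0<q<1$. There is a strongly convex performance function Γ, of degree two in $(z,\bar z)$ and rational in $e^{i\theta}$, with the following properties.*

1. *(OPT) has a unique solution $f_*$. It satisfies (ND) and has a continuous, nowhere zero dual function Ψ.*
2. *There are $x_j\downarrow0$ with $x_{j+1}/x_j\to q$ such that the arcs*
$$I_j=\{\theta:\ |\theta-\tfrac\pi2-x_j|\le x_j^{3/2}\}$$
*are disjoint. Between consecutive arcs, $S=0$ and Ψ is positive definite. On no $I_j$ does $S$ vanish identically.*
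3. *Every $I_j$ contains a point of Σ across which $f_*$ has no analytic continuation.*

**Theorem 2** *Let Γ be a real analytic performance function. Suppose that $f\in\mathcal A_N$ satisfies (ND) and has a dual function Ψ. Then Ψ and $\hat\Psi$ have continuous representatives, $f$ and Ψ are real analytic on $\partial D\setminus\Sigma$, and*

$$\Sigma^{(n-1)}=\emptyset .$$

*In particular Σ is countable. It is empty for n = 1 and finite for n = 2.*

For a full 3 × 3 performance, then, Σ has only finitely many accumulation points, and by Theorem 1 these do occur.

## 2 A Model Equation

Fix $1\le k<n$. Let $V\subset\mathcal S$ consist of either all diagonal or all real symmetric matrices supported in the last $k$ rows and columns. Then $V$ is closed under $u\mapsto u_+$. When we speak of definiteness or eigenvalues of elements of $V$, we regard them as $k\times k$ matrices. Let $P_0\in\mathcal S$ be the projection onto the first $n-k$ coordinates.

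Let $J$ be a skew symmetric operator on $V$ with $\|J\|\le1$. Let $\mu(\theta)=\beta\sin\theta$, where $0<\beta<1$. The model equation is

$$u+\mu J\mathcal Hu_++g=0. \tag{2}$$

**Proposition 1** *Let $u\in L^2$ and $g\in C^\infty$ be even $V$ valued functions satisfying (2). Then $u\in W^{1,2}$. Moreover, there is a strongly convex performance function, of degree two in $(z,\bar z)$ with $N=\dim\mathcal S$, for which (OPT) has a unique solution. This solution satisfies (ND), and its slack and a dual function are*

$$S=m_1u_-,\qquad \Psi=m_0P_0+m_2u_+, \tag{3}$$

*with positive continuous scalar functions $m_0,m_1,m_2$. If $g$ is a trigonometric polynomial, the performance is rational in $e^{i\theta}$.*

**Proof.** Let Δ denote the increment under translation by $t$. Equation (2) gives $\|\Delta u\|_2\le\beta\|\Delta u\|_2+C|t|$, so $u\in W^{1,2}$. The equation is preserved when $u$ and $g$ are multiplied by the same positive number. We may therefore take $\|u\|_{W^{1,2}}$ and $\|g\|_\infty$ as small as we wish.

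*The candidate.* Put $\psi=u_+$, $s=u_-$ and

$$G=\psi+i\mathcal H\psi,\qquad M=I-i\mu J=I-\tfrac\beta2(\zeta-\zeta^{-1})J,\qquad W=MG .$$

On ∂D the operator $M$ is Hermitian, with spectrum in $[1-\beta,1+\beta]$. Equation (2) says that

$$s=\operatorname{Re}W+g. \tag{4}$$

The function $\bar W\cdot G=\bar W\cdot M^{-1}W$ is nonnegative, even, and in $W^{1,2}$. It is therefore the real part of some $W_0\in\mathcal A_1$ with real coefficients. Set

$$p_*=\frac{1-W_0}{1+W_0},\qquad o_*=1+p_*=\frac2{1+W_0},\qquad w_*=o_*W.$$

Since $1-|p_*|^2=|o_*|^2\operatorname{Re}W_0$, we have

$$|p_*|^2+\bar w_*\cdot M^{-1}w_*=1\quad\text{on }\partial D. \tag{5}$$

The function $w_*$ has at most a simple pole at 0. Write

$$p_*=p_*(0)+\zeta f_0,\qquad w_*=c_{-1}\zeta^{-1}+c_0+\zeta f_1,$$

with $f_0,f_1$ in the disk algebra. All coefficients here are real.

*The performance.* Let $V'$ be the orthogonal complement of $\mathbb RP_0\oplus V$ in $\mathcal S$. For $z=(z_0,z_1,z_2)\in\mathbb C\times V_{\mathbb C}\times V'_{\mathbb C}$ put

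$$p=p_*(0)+\zeta z_0,\qquad o=1+p,\qquad w=c_{-1}\zeta^{-1}+c_0+\zeta z_1,$$

$$\rho=|p|^2+\bar w\cdot M^{-1}w+|z_2|^2,\qquad \sigma=\operatorname{Re}(\bar ow)+|o|^2g,$$

and

$$\Gamma=(1+\rho)I-\varepsilon\sigma+\varepsilon\operatorname{Re}z_2. \tag{6}$$

Fix ε > 0 so small that Γ is nonnegative and strongly convex whenever $\|g\|_\infty\le1$. This choice does not depend on the scaling of $(u,g)$. The symmetry of Γ follows because $g$ is even and $M(\bar\zeta)=\overline{M(\zeta)}$.

Let $f_*=(f_0,f_1,0)$. By (4) and (5),

$$\Gamma(\cdot,f_*)=2I-\varepsilon|o_*|^2s .$$

So $f_*$ has performance 2, with slack as in (3).

If $u=g=0$, then $p_*=1$ and $w_*=0$. The Jacobian is then $(\delta p,\delta w,\delta z_2)\mapsto\delta p\,I-\varepsilon\,\delta w+\frac\varepsilon2\delta z_2$, which is invertible. Hence (ND) holds once $(u,g)$ is small.

*The dual function.* Put $m=|o_*|^{-2}$ and

$$\Psi=m\Big[\Big(1-\frac4\varepsilon\operatorname{tr}\psi\Big)\frac{P_0}{n-k}+\frac4\varepsilon\psi\Big].$$

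For small $u$ this has the form (3), and $S\Psi=0$. Also $\operatorname{tr}\Psi=m$ and $\Psi\cdot\Gamma=m(1+\rho-4\psi\cdot\sigma)$.

We differentiate the last expression at $f_*$. The derivative in $z_2$ vanishes, and

$$\partial_w(\Psi\cdot\Gamma)=\frac{\bar G-2\psi}{o_*}=-\frac G{o_*},\qquad
\partial_p(\Psi\cdot\Gamma)=\frac1{o_*}\Big[\frac{1-\bar W_0}2-2\psi\cdot\bar W-4\psi\cdot g\Big].$$

From $\psi\cdot s=0$, (4) and the skew symmetry of $J$ we get

$$-2\psi\cdot\bar W-4\psi\cdot g=2\psi\cdot W=G\cdot W+\bar G\cdot W=G\cdot G+\operatorname{Re}W_0 .$$

Thus $\partial_p(\Psi\cdot\Gamma)=[\frac12(1+W_0)+G\cdot G]/o_*$. Both derivatives lie in the disk algebra. Passing from $(p,w)$ to $(z_0,z_1)$ multiplies them by ζ, so (1) holds.

Finally let $h\in\mathcal A_N$. Since $\int\varphi\cdot h=0$, strong convexity gives

$$\int\Psi\cdot\Gamma(\cdot,f_*+h)\ \ge\ 2\int m+c\int m|h|^2 .$$

So $f_*+h$ has performance greater than 2 unless $h=0$. □

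**Remark 2.1** Theorem 2 fails for $C^\infty$ data, already when n = 2. Take $k=1$, $J=0$ and $g=-u$, with $u\ge0$ smooth and even. By (3), any closed nowhere dense set symmetric under conjugation is then a switching set.

## 3 A Chattering Solution

The plan is to write down a curve which solves a linear version of (2) and spirals into the vertex of the positive cone, leaving the cone very slightly on each turn. We then correct it to an exact solution. The correction is too small to remove the excursions.

### 3.1 A circle touching the cone

If $\mathcal S$ has a block of size at least 2, place it last and let $V$ be the real symmetric 2 × 2 matrices. Otherwise, in the setting of Theorem 1, we have n ≥ 4, and we let $V$ be the diagonal 3 × 3 matrices. In both cases $\dim V=3$.

**Lemma 3.1** *There are an orthogonal basis $E_0,E_1,E_2$ of $V$ and a progression $Z=\pi+\ell\mathbb Z$, $\ell>0$, with the following properties. The matrix $E_0$ is positive definite and $|E_1|=|E_2|=1$. If*

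$$\omega(t)=E_1\cos t+E_2\sin t,$$

*then the least eigenvalue of $E_0+\omega(t)$ is zero on $Z$ and is at least $c\operatorname{dist}(t,Z)^2$ for all $t$.*

**Proof.** In the diagonal case choose the basis so that

$$E_0+\omega(t)=\sqrt{2/3}\ \operatorname{diag}\big(1+\cos(t-2\pi r/3)\big)_{r=0,1,2},$$

and take $\ell=2\pi/3$. In the other case take $\ell=2\pi$ and

$$E_0=\begin{pmatrix}4/5&0\\0&16/15\end{pmatrix},\quad
E_1=\begin{pmatrix}4/5&0\\0&-3/5\end{pmatrix},\quad
E_2=\frac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Then $E_0+\omega(t)$ has positive trace and determinant $(1+\cos t)(53+3\cos t)/150$. □

Define $J$ by $JE_0=0$, $JE_1=E_2$, $JE_2=-E_1$. For $\nu=E_1-iE_2$ we then have $M\nu=(1+\mu)\nu$ and $M\bar\nu=(1-\mu)\bar\nu$.

### 3.2 An approximate solution

Near $\theta=\pi/2$ use the coordinate $\xi=x+iy$ given by $\zeta=ie^{i\xi}$. The disk corresponds to $y>0$, and $\mu=\beta\cos\xi$. Put

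$$\tau(\xi)=\frac1{2\pi}\log\frac{1+\mu}{1-\mu},\qquad t(x)=\tau(x)\log\frac1{|x|}.$$

Choose β so that $e^{-\ell/\tau(0)}=q$. As $x\downarrow0$ we have $xt'(x)\to-\tau(0)$. The small positive solutions of $t(x)\in Z$ therefore form a sequence $x_j\downarrow0$ with $x_{j+1}/x_j\to q$.

In a small upper half disk, with the principal logarithm, define the holomorphic function

$$G^0(\xi)=\frac\xi{2\mu}\Big[(1+\mu)\,\xi^{i\tau}\bar\nu-(1-\mu)\,\xi^{-i\tau}\nu\Big].$$

Write $\Omega=e^{it(x)}\nu$, so that $\operatorname{Re}\Omega=\omega(t(x))$. The boundary values of $G^0$ are

$$\frac x{2\mu}\big[(1+\mu)\bar\Omega-(1-\mu)\Omega\big]\quad(x>0),\qquad
\frac{x\sqrt{1-\mu^2}}{2\mu}\,(\bar\Omega-\Omega)\quad(x<0).$$

Consequently

$$\begin{array}{lll}
\operatorname{Re}G^0=x\omega,&\operatorname{Re}MG^0=0&(x>0),\\[1mm]
\operatorname{Re}G^0=0,&\operatorname{Re}MG^0=-x\sqrt{1-\mu^2}\,\omega\quad&(x<0).
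\end{array}\tag{7}$$

Set $u^0=(x-x^4)E_0-\mu J\operatorname{Im}G^0$. Since $\operatorname{Re}MG^0=\operatorname{Re}G^0+\mu J\operatorname{Im}G^0$, (7) gives

$$u^0=\begin{cases}x\,(E_0+\omega(t))-x^4E_0,&x>0,\\ x\,(E_0+\sqrt{1-\mu^2}\,\omega(t))-x^4E_0,&x<0.\end{cases}\tag{8}$$

This function is Lipschitz. It is negative definite for small $x<0$.

Let $0\le\chi\le1$ be a smooth cutoff with small support, equal to 1 near $x=0$. Put

$$u^1=\chi u^0,\qquad \psi^1=\chi\,1_{\{x>0\}}u^0,$$

and extend both to even functions of θ which vanish away from $\pm\pi/2$. Define

$$g^1=-u^1-\mu J\mathcal H\psi^1 .$$

This function is even and continuous.

We claim that $g^1$ is real analytic near $\pm\pi/2$. By (7) and $JE_0=0$, the holomorphic function $J(\psi^1+i\mathcal H\psi^1-G^0)$ has zero real part on an interval about $x=0$. It therefore continues analytically across that interval. There

$$g^1=-(x-x^4)E_0-\mu J(\mathcal H\psi^1-\operatorname{Im}G^0),$$

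which proves the claim.

Now $\cos\theta$ is a local coordinate at $\pm\pi/2$. So there is a $V$ valued polynomial $g_0$ in $\cos\theta$ such that

$$g^1=g_0+\varpi\alpha,\qquad \varpi=\cos^5\theta,$$

where α is even, bounded, and analytic near $\pm\pi/2$.

### 3.3 An exact solution

For even $v\in L^2(\partial D,V)$ put

$$F(v)=\frac{(u^1+\varpi v)_+-\psi^1}{\varpi}.$$

**Lemma 3.2** *$F$ is a 1-Lipschitz map of the even functions in $L^2(\partial D,V)$ to themselves.*

**Proof.** The Lipschitz bound holds pointwise, so it suffices to show that $F(0)\in L^2$. Near $\pi/2$, $F(0)$ is zero for $x<0$ and equals $\chi u^0_-/\varpi$ for $x>0$.

By (8) and Lemma 3.1, for $x>0$ we have $|u^0_-|\le Cx^4$, and $u^0_-=0$ unless $\operatorname{dist}(t,Z)\le Cx^{3/2}$. For small $x$, the last condition places $x$ within $Cx_j^{5/2}$ of some $x_j$. Hence

$$\int|F(0)|^2\le C+C\sum_jx_j^{-2}x_j^{5/2}<\infty.\qquad\square$$

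Since β < 1, the contraction principle gives an even $v\in L^2$ with

$$v=\alpha-\mu J\mathcal HF(v). \tag{9}$$

Let $u=u^1+\varpi v$. Then $u_+=\psi^1+\varpi F(v)$, and so

$$u+\mu J\mathcal Hu_+=-g_0+\mu J\big[\mathcal H(\varpi F(v))-\varpi\mathcal HF(v)\big].$$

The bracket is odd, and its Fourier coefficients vanish outside $[-5,5]$. **Thus $u$ solves (2) with $g$ an even trigonometric polynomial.**

### 3.4 Proof of Theorem 1

Proposition 1 provides Γ and assertion 1. By (3), it remains to determine where $u$ is positive definite.

*Between the arcs.* The error $\delta=u-u^1=\varpi v$ belongs to $W^{1,2}$ and satisfies $\|\delta\|_{L^2(0,x)}\le Cx^5$. Hence $\delta(0)=0$ and

$$|\delta(x)|^2\le2\|\delta\|_{L^2(0,x)}\|\delta'\|_2\le Cx^5.$$

By (8), for small $x>0$ the least eigenvalue of $u$ is at least

$$c\,x\operatorname{dist}(t,Z)^2-Cx^{5/2}.$$

This is positive unless $|x-x_j|\le Cx_j^{7/4}$ for some $j$. After discarding finitely many $j$, the arcs $I_j$ are disjoint and $u$ is positive definite between them.

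*On the arcs.* Suppose that $u_-=0$ throughout $I_j$, with $j$ large. By the previous step, $u_-=0$ on the much longer interval

$$|x-x_j|\le\eta x_j,\qquad \eta=(1-q)/2 .$$

On this interval $u_+=u$ and $\psi^1=u^1$, so $F(v)=v$. Let $h=F(v)+i\mathcal HF(v)\in H^2$. Then (9) says that $\operatorname{Re}(Mh-\alpha)=0$ on the interval.

The function $Mh-\alpha$ is holomorphic in a half disk independent of $j$. It is locally of class H² and is bounded by $Cy^{-1/2}$. By reflection it extends holomorphically to the disk $|\xi-x_j|<\eta x_j$, where it is bounded by $C|y|^{-1/2}$. Averaging over that disk gives $|h(x_j)|\le Cx_j^{-1/2}$, with $C$ independent of $j$.

The continuous functions δ and $\varpi\operatorname{Re}h$ agree on the interval. Therefore

$$|\delta(x_j)|\le Cx_j^{9/2}.$$

Let $e$ be a unit null vector of $E_0+\omega(t(x_j))$. By (8),

$$e^*u(x_j)e\le-cx_j^4+Cx_j^{9/2}<0$$

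for large $j$. This contradicts $u_-(x_j)=0$. Discarding finitely many more $j$ proves assertion 2.

Finally consider the first point of $I_j$ in the support of $S$. The slack vanishes just to its left, but not in any neighborhood of it. So the point belongs to Σ. It also follows that $S=2I-\Gamma(\cdot,f_*)$ is not analytic there, and hence neither is $f_*$. □

**Remark 3.3** With four scalar constraints, the formula in Lemma 3.1 shows that the first is always active, while the other three become slack in cyclic order. If the constraints are read as the performances of four possible plants, then the set of worst case plants changes infinitely often.

# Part II. Limits on Switching

## 4 The Switching Set Is Countable

Assume the hypotheses of Theorem 2. By Lemma 7.2 in the Appendix, Ψ and $\hat\Psi$ are continuous. We measure the failure of strict complementarity by the *defect*

$$d(\theta)=n-\operatorname{rank}S(\theta)-\operatorname{rank}\hat\Psi(\theta).$$

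Since $S\hat\Psi=0$ and $\hat\Psi\ne0$, we have $0\le d\le n-1$.

**Proposition 2** *At each $\theta_0$ one of the following holds.*

*i. Near $\theta_0$ both ranks are constant, and $f$ and Ψ are real analytic.*

*ii. $d(\theta)<d(\theta_0)$ for all $\theta\neq\theta_0$ near $\theta_0$.*

**Proof.** Take $\theta_0=0$. By Lemma 7.2 we may assume that $f$ and Ψ are in $W^{1,2}\subset C^{1/2}$ near 0 and that $\Psi_0=\Psi(0)\ne0$. Put $S_0=S(0)$. We shall construct a holomorphic function whose boundary zeros near 0 are exactly the points where $d=d(0)$.

*Step 1. Coordinates for complementary pairs.* Split $\mathbb C^n$ into the range of $\Psi_0$, the common kernel of $\Psi_0$ and $S_0$, and the range of $S_0$. Number these spaces 1, 2, 3. Their orthogonal projections belong to $\mathcal S$.

By the inverse function theorem, each $X\in\mathcal S$ near $\Psi_0-S_0$ can be written, with analytic dependence on $X$, as

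$$X=e^A\big(X_1\oplus u\oplus(-X_3)\big)e^{-A}.$$

Here $iA\in\mathcal S$, the blocks 11, 22, 33 of $A$ vanish, and $(X_1,u,X_3,A)$ is near $(\Psi_0,0,S_0,0)$. Indeed, the commutator with $\Psi_0-S_0$ is invertible on the off diagonal blocks.

Let $\mathcal S_0$ be the 22 part of $\mathcal S$. For $Y=(X_1,X_3,A)$ and arbitrary $a,b\in\mathcal S_0$ put

$$\mathbf\Psi(Y,a)=e^A(X_1\oplus a\oplus0)e^{-A},\qquad \mathbf S(Y,b)=e^A(0\oplus b\oplus X_3)e^{-A}.$$

Apply the decomposition to $X=\Psi-S$, whose positive and negative parts are Ψ and $S$. We obtain $C^{1/2}$ functions $Y(\theta)$ and $u(\theta)$ with

$$\Psi=\mathbf\Psi(Y,u_+),\qquad S=\mathbf S(Y,u_-),\qquad d=\dim\ker u. \tag{10}$$

Let $\mathcal S'$ be the part of $\mathcal S$ in blocks 11, 12, 13 and their adjoints. Let $\mathcal S''$ be the part in blocks 23, 32, 33. At the base point the differentials of $\mathbf\Psi$ and $\mathbf S$ are

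$$\delta\Psi=Y'+a,\qquad \delta S=-KY'+b+Y''. \tag{11}$$

Here $(Y',Y'')\in\mathcal S'\times\mathcal S''$ are linear coordinates for $\delta Y$. The operator $K$ acts on block 13 by $Y'_{13}\mapsto\Psi_0^{-1}Y'_{13}S_0$, acts correspondingly on block 31, and is zero on the other blocks. It is a real, symmetric, nonnegative operator on $\mathcal S$.

*Step 2. A holomorphic switching function.* By (ND),

$$\mathcal M=\{(\theta,z,Y,a,b):\ \gamma I-\Gamma(e^{i\theta},z)=\mathbf S(Y,b)\}$$

is a real analytic manifold near the base point, and $(\theta,Y,a,b)$ is part of a coordinate system on it. The submanifold $\mathcal M_0=\{a=0\}$ has dimension $2N+1$. Define $\Phi:\mathcal M\to\mathbb C^{2N+1}$ by

$$\Phi=\big(\theta,\ z,\ \Gamma_z(e^{i\theta},z)^t\,\mathbf\Psi(Y,a)\big).$$

By (10), $(\theta,f,\varphi)$ is the image under Φ of a continuous curve in $\mathcal M$ along which $a=u_+$ and $b=u_-$.

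Consider a complexified tangent vector at the base point with $\delta\theta=0$. Its components $\delta z$ and $\delta\bar z$ are independent, and with $T=T(0)$,

$$\delta S=-T\delta z-\bar T\delta\bar z,\qquad \delta\varphi=T^t\delta\Psi+P\delta z+L\delta\bar z. \tag{12}$$

Here $P_{jk}=\Psi_0\cdot\Gamma_{z_jz_k}$ and $L_{jk}=\Psi_0\cdot\Gamma_{z_j\bar z_k}$. The matrix $L$ is Hermitian and positive definite. By (ND), so is $\hat M=\bar TL^{-1}T^t+K$. Equations (11) and (12) give

$$\Lambda:=T\delta z+\bar TL^{-1}(\delta\varphi-P\delta z)=\hat M(Y'+a)-b-Y''. \tag{13}$$

Suppose that $a=0$ and $\delta z=\delta\varphi=0$. The $\mathcal S'$ component of (13) forces $Y'=0$. Then $b=Y''=0$, and (12) gives $\delta\bar z=0$. Thus the complexified differential of $\Phi|_{\mathcal M_0}$ is invertible, and the complexification of $\Phi|_{\mathcal M_0}$ is a local biholomorphism.

In particular there is a holomorphic map $U$ into $(\mathcal S_0)_{\mathbb C}$, defined near the image of the base point, with

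$$U\circ\Phi=-b\quad\text{on }\mathcal M_0.$$

To find $U\circ\Phi$ off $\mathcal M_0$, eliminate $Y'$ between the $\mathcal S'$ and $\mathcal S_0$ components of (13). This gives a complex linear function of $(\delta z,\delta\varphi)$ whose value is $M_0a-b$. Here $M_0$ is a Schur complement in the compression of $\hat M$ to $\mathcal S'\oplus\mathcal S_0$, so it is Hermitian and positive definite.

This linear function agrees with $dU$ on the images of the tangent vectors with $\delta\theta=0$ and $a=0$. Those images fill the hyperplane $\delta\theta=0$, so the two agree on that hyperplane. Since $U\circ\Phi$ vanishes where $a=b=0$, we conclude that

$$U\circ\Phi=M_0a-b+o(|a|+|b|) \tag{14}$$

as the point of $\mathcal M$ tends to the base point.

*Step 3. A function with values in a sector.* Write $M_0=A_0+iB_0$ with $A_0,B_0$ real. Define

$$Q(\xi)=U\cdot A_0^{-1}U,\qquad U=U\big(\xi,f(e^{i\xi}),\varphi(e^{i\xi})\big).$$

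The H¹ function φ has continuous boundary values near 0. Hence $Q$ is holomorphic in a small upper half disk and continuous on its closure.

For real $a,b$ we have

$$\operatorname{Re}\big[(M_0a-b)\cdot A_0^{-1}(M_0a-b)\big]
=a\cdot(A_0-B_0^tA_0^{-1}B_0)a+b\cdot A_0^{-1}b-2a\cdot b .$$

The operator $A_0-B_0^tA_0^{-1}B_0$ is positive definite, being a Schur complement in the real form of $M_0$. Along our curve $a\cdot b=0$ and $|a|^2+|b|^2=|u|^2$. So (14) gives, for real θ near 0,

$$c|u|^2\le\operatorname{Re}Q\le|Q|\le C|u|^2. \tag{15}$$

Suppose first that $u\equiv0$ near 0, which includes the case $\mathcal S_0=0$. The ranks are constant by (10). The curve $(\theta,f,\varphi)$ lies in $\Phi(\mathcal M_0)$, which a local biholomorphism carries into $\mathbb R^{2N+1}$. By Schwarz reflection $f$ and φ are analytic at 0, and by (ND) so is Ψ. This is alternative i.

Otherwise $Q\not\equiv0$. Map the half disk conformally onto $D$ and use (15) to apply Lemma 7.1. We get $Q=RE$, where $R\not\equiv0$ is analytic across the open diameter and $1/E$ is locally integrable on it.

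If $u(\theta_1)=0$, then $|Q|\le C|\theta-\theta_1|$, because $u\in C^{1/2}$. So $1/Q$ is not integrable near $\theta_1$, which forces $R(\theta_1)=0$. The zeros of $u$ are therefore isolated. By (10), this is alternative ii. □

**Proof of Theorem 2.** Alternative ii cannot hold at a point outside Σ, and alternative i cannot hold at a point of Σ. This gives the analyticity off Σ, and it shows that $d\ge1$ on Σ.

Suppose that $d\ge j+1$ on $\Sigma^{(j)}$. A point of $\Sigma^{(j+1)}$ lies in Σ and is a limit of other points of $\Sigma^{(j)}$. By alternative ii its defect is at least $j+2$. By induction $d\ge n$ on $\Sigma^{(n-1)}$, so this set is empty.

Each $\Sigma^{(j)}\setminus\Sigma^{(j+1)}$ is discrete, so Σ is countable. For n = 2 it is compact and discrete, hence finite. □

## 5 Conclusions

For real analytic performance, Theorem 2 of [HMW] can be improved to piecewise analyticity exactly when n ≤ 2. For n ≥ 3, adding strong convexity and rational data does not restore it.

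For competing scalar constraints with independent complex gradients, two constraints switch finitely often and four can chatter. For three, we have proved only that Σ has finitely many accumulation points, and finiteness of Σ remains open. We also do not know whether the bound $\Sigma^{(n-1)}=\emptyset$ is sharp for n ≥ 4. The real coefficients in our examples come from a fixed point argument, and we make no claim that chattering survives a general perturbation of them.

# Part III. Appendix

## 7 Appendix: Proofs

We use standard facts on Hardy spaces from [G]. The first lemma is classical, and its proof is a local form of the argument in [NN].

**Lemma 7.1** *Let $0\not\equiv F\in H^1$ satisfy $|\arg F|\le\vartheta<\pi/2$ a.e. on an open arc. Then $F=RE$, where $E^{\pm1}\in H^p$ whenever $p\vartheta<\pi/2$, and $R$ is analytic across the arc and nonnegative on it.*

**Proof.** Let $v=\arg F$ on the arc and $v=0$ elsewhere. Put $E=\exp(iv-\mathcal Hv)$. If $p\vartheta<\pi/2$, then $|E^{\pm p}|\le C\operatorname{Re}E^{\pm p}$ in $D$, so $E^{\pm1}\in H^p$.

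Thus $R=F/E$ belongs to $H^{1/2}$ and is nonnegative on the arc. Write $R=Bh^2$, with $B$ a Blaschke product and $h\in H^1$. On the arc $Bh=\bar h$. The H¹ functions $Bh+h$ and $i(Bh-h)$ are real there, so they continue analytically across it. Hence so does $R=(Bh)h$. □

**Lemma 7.2** *Under the hypotheses of Theorem 2, for each $\theta_0$ there is an integer $r\ge0$ such that $\tilde\Psi=\Psi/|e^{i\theta}-e^{i\theta_0}|^{2r}$ is a dual function, $f$ and $\tilde\Psi$ belong to $W^{1,2}$ near $\theta_0$, and $\tilde\Psi(\theta_0)\ne0$.*

**Proof.** Take $\theta_0=0$ and put $m=\operatorname{tr}\Psi$.

*Step 1. Removing a zero.* Choose $h\in\mathbb C^N$ with $T(0)h=I$. On a small arc about 0, the H¹ function $F=h\cdot\varphi=(Th)\cdot\Psi$ satisfies $|F-m|\le m/4$. In particular $|\arg F|\le\arcsin\frac14<\pi/8$ there. Also $F\not\equiv0$: otherwise φ would vanish on the arc, hence everywhere, and (ND) would give Ψ = 0.

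By Lemma 7.1, $F=RE$ with $E^{\pm1}\in H^4$, and $R$ vanishes to some even order $2r$ at 0. Replace Ψ by the integrable function $\Psi/|1-\zeta|^{2r}$. This replaces φ by $(-\zeta)^r\varphi/(1-\zeta)^{2r}$, which is in $\zeta H^1_N$ by Smirnov's theorem. So (1) still holds, and now

$$m,\ 1/m\in L^4\quad\text{near }0. \tag{16}$$

*Step 2. A difference quotient estimate.* Expand

$$\Gamma(1,f(1)+h)=\Gamma(1,f(1))+2\operatorname{Re}\big(T(0)h+\mathcal P(h)\big)+\mathcal L(h)+O(|h|^3),$$

where $\mathcal P$ is a holomorphic quadratic map and $\mathcal L$ is the Levi form. By (ND), $\mathcal P=T(0)\mathcal Q$ for a holomorphic quadratic map $\mathcal Q$. In the local coordinate $h+\mathcal Q(h)$, the performance is strongly convex near the base point.

For this step we express $f$ and φ in that coordinate. They remain holomorphic in a half disk in the variable $\xi=\theta+iy$, with $f$ bounded and φ locally of class H¹.

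Let Δ denote the increment from θ to $\theta+t$. For small θ and $t$, Taylor's formula gives

$$\Delta\big(\Gamma(\cdot,f)\big)\ge2\operatorname{Re}(T\Delta f)+t\,\Gamma_\theta+(c|\Delta f|^2-Ct^2)I .$$

Pair this with $\Psi(\theta)$. By (1), the left side becomes nonpositive. Add the corresponding inequality with θ and $\theta+t$ exchanged. With $\kappa=\Psi\cdot\Gamma_\theta\in L^1$, we obtain

$$c\,m|\Delta f|^2\le2\operatorname{Re}(\Delta\varphi\cdot\Delta f)+t\Delta\kappa+Ct^2\big(m+m(\cdot+t)\big).$$

Integrate against a smooth cutoff $\chi\ge0$ with small support, equal to 1 near 0. After moving Δ from κ onto χ, the last two terms contribute $O(t^2)$.

For the first term, Cauchy's estimates give $|f'|\le C/y$ and $|\varphi'|\le C/y^2$. Hence $|\Delta\varphi\cdot\Delta f|\le Ct^2y^{-3}$ in a smaller half disk. The extension

$$\tilde\chi=\sum_{j\le3}\chi^{(j)}(\theta)\frac{(iy)^j}{j!}$$

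satisfies $\bar\partial\tilde\chi=O(y^3)$. Green's formula on a fixed strip $0<y<y_0$ therefore gives $\int\chi\,\Delta\varphi\cdot\Delta f\,d\theta=O(t^2)$. Thus

$$\int\chi\,m|\Delta f|^2\le Ct^2. \tag{17}$$

By (16) and Hölder's inequality, $f\in W^{1,4/3}$ near 0.

*Step 3. If $f\in W^{1,p}$ near 0, with $1<p\le2$, then $\Psi\in W^{1,p}$ near 0.* Return to the original coordinates. Apply a constant left inverse of $T(0)^t$ to φ. This gives a vector valued function $F_1\in\zeta H^1$ with

$$F_1=(I+B_1)\Psi,\qquad B_1\in W^{1,p}\text{ near }0,\qquad B_1(0)=0 .$$

Since Ψ has real coordinates, near 0 we have

$$\operatorname{Im}F_1=B\operatorname{Re}F_1,\qquad B=(\operatorname{Im}B_1)(I+\operatorname{Re}B_1)^{-1}.$$

Because $B(0)=0$, the functions $B_\epsilon=\chi(\theta/\epsilon)B$ tend to 0 in $W^{1,p}$ as $\epsilon\to0$. For small ε, the operator $I+\mathcal HB_\epsilon$ is therefore invertible on both L² and $W^{1,p}$.

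Take a smooth cutoff η, equal to 1 near 0 and supported where $B_\epsilon=B$ and (16) holds. Then $a=\eta\operatorname{Re}F_1\in L^2$, and

$$a+\mathcal H(B_\epsilon a)=\mathcal H(\eta\operatorname{Im}F_1)-\eta\,\mathcal H\operatorname{Im}F_1 .$$

The right side is smooth, since this commutator has a smooth kernel. So $a\in W^{1,p}$, and hence $\Psi\in W^{1,p}$ near 0.

*Step 4. Conclusion.* Steps 2 and 3 give $\Psi\in W^{1,4/3}\subset C^{1/4}$ near 0. If $m(0)$ were zero, then $m^{-4}\ge c/|\theta|$, contrary to (16). So $m(0)>0$. Now (17) gives $f\in W^{1,2}$ near 0, and Step 3 gives the same for Ψ. □
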